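\documentclass[11pt, onecolumn, technote]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title{Mutual Information and the Variance Function:\\ When the Small-Noise Formula Is an Exact Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information carried by a gene, a neuron or a photon counter is routinely calculated from its mean response and input-dependent variance, using a formula derived for small Gaussian noise. Real noise is seldom small or Gaussian, and the error of the formula can have either sign. We prove that the formula is a lower bound, for every input density, noise distribution and noise level, whenever the variance is a concave function of the mean. In that case it also determines the least number of distinguishable levels, $e^{C}$, compatible with the two moments, to within a universal additive constant. Poisson scaling is the threshold: when the variance is the mean raised to a power $\gamma\geq0$, the bound holds if and only if $\gamma\leq1$. Beyond the threshold, a variance with second derivative at most $2\kappa$ guarantees, to leading order, the fraction $1/(1+\kappa)$ of the small-noise capacity, and this fraction is sharp. For vector responses we prove the determinant form of the bound for a class that contains feed-forward first-order reaction networks, multinomial noise, and every affine covariance in two dimensions.
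\end{abstract}

\section{Introduction}

A stochastic model of a signaling mechanism can often be solved for two moments and no further. Experiments are similarly limited, since a dose--response curve with error bars is much easier to measure than a family of conditional distributions. It is therefore natural to ask how much information is guaranteed by the conditional mean and variance of a response $Z$ given an input $X$.

Bowsher and Voliotis \cite{BV} gave one answer. When $M=\E[Z|X]$ is Gaussian, they bound $I(X;Z)$ below in terms of $\V[Z]$ and the average prediction error $\E\{\V[Z|X]\}$. Averaging, however, discards the way in which the noise changes with the input, and a good input distribution exploits exactly this by favouring the quieter responses. Neuroscience and systems biology therefore commonly use the \emph{small-noise formula} \cite{BN,TCB}. For a scalar response with variance $v(m)$ at mean $m$, it reads
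\begin{equation}
I(X;Z)\approx h(M)-\tfrac12\E\log\{2\pi e\,v(M)\},\qquad
C\approx\log\left\{\frac{1}{\sqrt{2\pi e}}\int\frac{dm}{\sqrt{v(m)}}\right\}.
\label{sn}
\end{equation}
Its usual justification is asymptotic \cite{CB}. The argument of Brunel and Nadal \cite{BN} for treating it as a lower bound replaces the entropy of the output by that of the input. This step has no definite sign, and it is unavailable when the output is a count. The version based on Fisher information is known not to be a lower bound in general \cite{WS}.

Here we show that the status of Eq.~\ref{sn} is governed by the curvature of $v$. If $v$ is concave, both approximations are exact inequalities, with no assumption on the noise beyond its two moments. If $v$ is convex, a fixed fraction of the predicted capacity can be lost, and we identify the fraction.

The closest earlier results concern affine $v$. Lapidoth and Moser \cite{LM} bound the capacity of the Poisson channel, and Moser \cite{Moser} that of Gaussian noise with affine variance, by comparing output and input entropies. Ghourchian \emph{et al.} \cite{Gh} obtain such comparisons whenever the channel density integrates to at most one over the input. These arguments use the distribution of the noise. Martinez \cite{Mar} derives the rate $\frac12\log(1+\E X)$ for the Poisson channel with a gamma input, using a decoding metric that is quadratic in the output. We combine the integral criterion of \cite{Gh} with a quadratic metric as in \cite{Mar}. The new ingredient is a comparison inequality for the length of a score interval, which handles general variance functions and also drives an induction on dimension.

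\section{Setup and Notation}

Logarithms are natural, $h$ denotes differential entropy, and $\phi_W$ is the normal density with mean zero and covariance $W$. We write $G$ for a standard normal variable or vector. For a variance function $v$ on an interval, the \emph{length} of a set $K$ means $\int_K v(m)^{-1/2}dm$, its size in units of the local standard deviation. For $v$ continuous on $[a,b]$ and positive on $(a,b)$, let $L$ be the length of $[a,b]$.

The \emph{guaranteed capacity} $C_*(v)$ is the infimum of the capacity over all channels with input $m\in[a,b]$ whose output has mean $m$ and variance at most $v(m)$. Any mechanism whose mean response covers $[a,b]$ with these variances has capacity at least $C_*(v)$. Our central results (Theorems \ref{thm:scalar} and \ref{thm:cap}) are that, for concave $v$,
\begin{equation}
I(X;Z)\geq h(M)-\tfrac12\E\log\{2\pi e\,v(M)\},\qquad
0\leq e^{C_*(v)}-\frac{L}{\sqrt{2\pi e}}\leq c,
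\label{main}
\end{equation}
where $c$ is a universal constant.

We use a standard form of the variational inequality for mutual information \cite{BA}. If $k\geq0$ satisfies $\E\,k(M,z)\leq1$ for each fixed $z$, and $\log k(M,Z)$ is integrable, then
\begin{equation}
I(M;Z)\geq\E\log k(M,Z).
\label{var}
\end{equation}

\section{The length of a score interval}

Given an observation $z$, the score interval of Wilson \cite{Wil} consists of the means that lie within $t$ of their own standard deviations from $z$. It has length $2t$ when the variance is constant. The following Lemma shows that the slope of the variance function cannot increase this length. Only its curvature can.

\begin{lem}
\label{lem:score}
Let $v$ be positive on an open interval $\mathcal M$, with $v(m)-\kappa m^2$ concave for some $\kappa\in\R$. For $z\in\R$ and $t>0$ with $\kappa t^2<1$, let $K=\{m\in\mathcal M:(m-z)^2\leq t^2v(m)\}$. Then
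\begin{equation}
\int_K\frac{dm}{\sqrt{v(m)}}\leq\int_{-t}^{t}\frac{du}{1-\kappa u^2}.
\label{score}
\end{equation}
Consequently, if $\psi\geq0$ is continuous and non-increasing on $[0,\infty)$ and vanishes wherever $\kappa u^2\geq1$, then
\begin{equation}
\int_{\mathcal M}\psi\!\left(\frac{|m-z|}{\sqrt{v(m)}}\right)\frac{dm}{\sqrt{v(m)}}
\leq\int_{\kappa u^2<1}\frac{\psi(|u|)}{1-\kappa u^2}\,du.
\label{layer}
\end{equation}
\end{lem}

\begin{proof}
The function $(m-z)^2-t^2v(m)$ is convex, so $K$ is an interval. Write $\sigma=\sqrt v$, fix $[p,q]\subset K$, and define on $[p,q]$ the Lipschitz function
\[
\tau(m)=\frac{m-p}{\sigma(m)+\sigma(p)}.
\]
Since $m-p\leq|m-z|+|p-z|$, we have $0\leq\tau\leq t$. Concavity gives $v(p)\leq v(m)-(m-p)v'(m)+\kappa(m-p)^2$ for almost every $m$. Hence
\[
\tau'(m)=\frac{2v(m)+2\sigma(m)\sigma(p)-(m-p)v'(m)}{2\sigma(m)\{\sigma(m)+\sigma(p)\}^2}
\geq\frac{1-\kappa\tau(m)^2}{2\sigma(m)}.
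\]
Divide by $1-\kappa\tau^2>0$ and integrate. The length of $[p,q]$ is then at most $2\int_0^{\tau(q)}(1-\kappa u^2)^{-1}du$, which proves Eq.~\ref{score}. Eq.~\ref{layer} follows by integrating over the level sets of $\psi$.
\end{proof}

\section{Lower bounds on mutual information and capacity}

We first treat a scalar response. The bound is stated for a general predictor $M$, which need not be the conditional mean.

\begin{theorem}
\label{thm:scalar}
Let $v$ be positive and concave on an open interval $\mathcal M$. Then, for every $z\in\R$,
\begin{equation}
\int_{\mathcal M}\phi_{v(m)}(z-m)\,dm\leq1.
\label{sub}
\end{equation}
Let $(M,Z)$ be any pair with $M\in\mathcal M$ for which $h(M)$, $\E|\log v(M)|$ and $\E\{(Z-M)^2/v(M)\}$ are finite. Then
\begin{equation}
I(M;Z)\geq h(M)+\E\log\phi_{v(M)}(Z-M).
\label{quasi}
\end{equation}
In particular, the first inequality of Eq.~\ref{main} holds when $M=\E[Z|X]$ and $\V[Z|X]\leq v(M)$.
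\end{theorem}

\begin{proof}
Eq.~\ref{sub} is Eq.~\ref{layer} with $\kappa=0$ and $\psi=\phi_1$. If $M$ has density $p$, Eq.~\ref{var} with $k(m,z)=\phi_{v(m)}(z-m)/p(m)$ gives Eq.~\ref{quasi}. For the last statement, use $I(X;Z)\geq I(M;Z)$ and $\E\{(Z-M)^2/v(M)\}\leq1$.
\end{proof}

The response may be discrete, skewed or multimodal, and the mean response need not be invertible. The Gaussian density serves only as a decoding metric. Notice that the geometric mean of the conditional variance has replaced its arithmetic mean, an improvement which can be arbitrarily large when the input spans many scales. We next show that, for capacity, almost nothing more can be deduced from the two moments.

\begin{theorem}
\label{thm:cap}
There is a universal constant $c$ such that, for every continuous concave $v$ on $[a,b]$ that is positive on $(a,b)$,
\[
\frac{L}{\sqrt{2\pi e}}\leq e^{C_*(v)}\leq\frac{L}{\sqrt{2\pi e}}+c.
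\]
\end{theorem}

\begin{proof}
Concavity makes $L$ finite. For the lower bound, give $M$ the density $1/\{L\sqrt{v(m)}\}$ and take $k(m,z)=L\,\phi_1((z-m)/\sqrt{v(m)})$ in Eq.~\ref{var}, as Eq.~\ref{sub} permits. A channel satisfying the upper bound is constructed in the Appendix.
\end{proof}

Thus the small-noise capacity is within $O(1/L)$ of the guaranteed capacity, uniformly over concave variance functions. Mass at an end of the range improves the lower bound at this order.

\begin{rem}
\label{rem:atom}
If $v$ is also non-decreasing, then $e^{C_*(v)}\geq(L+\ell)/\sqrt{2\pi e}$ with $\ell=\sqrt{\pi/2}$. To see this, extend $v$ beyond $b$ as a constant, which preserves concavity. With $y=(z-b)/\sqrt{v(b)}$, the extension contributes the normal distribution function $\Phi(y)$ to Eq.~\ref{sub}. Since $(\log\Phi)''\geq-1$, we have $\Phi(y)\geq\ell\,\phi_1(y)e^{y/\ell}$. Give $M$ an atom of mass $\ell/(L+\ell)$ at $b$ and density $1/\{(L+\ell)\sqrt v\}$ on $(a,b)$. Replace $L$ by $L+\ell$ in the kernel above, and put $k(b,z)=(L+\ell)\phi_1(y)e^{y/\ell}$. Eq.~\ref{var} gives the claim, because $y$ has mean zero and variance at most one when $M=b$.
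\end{rem}

\section{Vector responses}

Let $W$ be a continuous, positive definite matrix function on an open convex set $\mathcal M\subset\R^d$. We call $W$ \emph{ordered} if the following hold for each $k$, possibly after a change of coordinates $m\mapsto Tm$, $W\mapsto TWT^{\T}$:
\begin{enumerate}
\item the leading $k\times k$ block of $W$ depends only on $m_1,\dots,m_k$;
\item $W_{kk}$ is concave in $m_k$;
\item for $j<k$, $W_{jk}=(c_{jk}-\lambda_km_j)m_k+b_{jk}(m_1,\dots,m_{k-1})$, where $c_{jk}\in\R$ and $\lambda_k\geq0$ are constants and the functions $b_{jk}$ are unrestricted.
\end{enumerate}
For affine $W$, only the first condition is a restriction. Other examples are the multinomial covariance $\mathrm{diag}(m)-mm^{\T}$, and concave variances $v_k(m_k)$ added to an arbitrarily correlated constant background.

\begin{theorem}
\label{thm:vector}
If $W$ is ordered, then $\int_{\mathcal M}\phi_{W(m)}(z-m)\,dm\leq1$ for every $z\in\R^d$, and Eq.~\ref{quasi} holds with $W$ in place of $v$ whenever its terms are finite. In particular, if $M=\E[Z|X]\in\mathcal M$ and $\V[Z|X]\preceq W(M)$, then
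\begin{equation}
I(X;Z)\geq h(M)-\tfrac12\E\log\det\{2\pi e\,W(M)\},
\label{det}
\end{equation}
provided both terms on the right are finite. When $d=2$, every affine $W$ is ordered.
\end{theorem}

Applying Theorem \ref{thm:scalar} one coordinate at a time does not suffice. Conditioning on the earlier responses changes the slope of the next residual, and can even flatten it. We show that the same conditioning creates just enough negative curvature to compensate.

\begin{proof}
The integral is unchanged by a linear change of coordinates. We use induction on $d$, starting from Eq.~\ref{sub}. Primes denote the first $d-1$ coordinates and the corresponding block of $W$. Put $x=m-z$ and fix $m'$. Above its diagonal entry, the last column of $W$ is $r=\eta m_d+b$, where $\eta=c_{\cdot d}-\lambda_dm'$ and $b$ do not depend on $m_d$. Gaussian conditioning gives
\[
\phi_W(x)=\phi_{W'}(x')\,\phi_w\big(x_d-r^{\T}(W')^{-1}x'\big),\qquad w=W_{dd}-r^{\T}(W')^{-1}r.
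\]
Define $\alpha=1-\eta^{\T}(W')^{-1}x'$ and $\beta=\{\eta^{\T}(W')^{-1}\eta\}^{1/2}$. As functions of $m_d$, the argument of $\phi_w$ is affine with slope $\alpha$, and $w+\beta^2m_d^2$ is concave.

Suppose $\alpha\neq0$. Apply Eq.~\ref{layer} with $\kappa=-\beta^2$ and $\psi(u)=\phi_1(\alpha u)$. The integral of the factor $\phi_w$ over $m_d$ is at most
\[
\int_{\R}\frac{\phi_1(\alpha u)}{1+\beta^2u^2}\,du
=\E\,\frac{|\alpha|}{\alpha^2+\beta^2G^2}
=\int_0^\infty e^{-|\alpha|s}\,\E\cos(\beta Gs)\,ds
\leq\int_0^\infty e^{-\alpha s-\beta^2s^2/2}\,ds.
\]
If $\alpha=0$, then $\beta>0$, and letting $t\to\infty$ in Eq.~\ref{score} bounds the total length by $\pi/\beta$. Since $\phi_1\leq(2\pi)^{-1/2}$, the final bound holds in this case too.

Completing the square,
\[
\phi_{W'}(x')\,e^{-\alpha s-\beta^2s^2/2}=e^{-s}\,\phi_{W'}(x'-s\eta).
\]
Now $x'-s\eta=\rho_s(m'-z_s)$, where $\rho_s=1+s\lambda_d\geq1$ and $z_s=(z'+sc_{\cdot d})/\rho_s$ do not depend on $m'$. Therefore
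\[
\int_{\mathcal M}\phi_{W(m)}(z-m)\,dm
\leq\int_0^\infty e^{-s}\rho_s^{-(d-1)}\int\phi_{W'(m')/\rho_s^2}(m'-z_s)\,dm'\,ds\leq1,
\]
because $W'/\rho_s^2$ is ordered on the projection of $\mathcal M$. The information bounds follow as in Theorem \ref{thm:scalar}.

Finally, let $d=2$ and $W(m)=W_0+A(m)$ with $A$ linear. Write $u^\perp$ for the rotation of $u$ through a right angle. The function $u\mapsto u^{\T}A(u^\perp)u$ is odd and continuous, so it vanishes at some unit vector $u$. In the basis $(u,u^\perp)$, the entry $W_{11}$ depends only on $m_1$.
\end{proof}

The main bound of \cite{BV} is a special case with constant $W$. Let $M=\E[Z|X]$ be centred Gaussian with covariance $S$, and let $V=\E\{\V[Z|X]\}$. Eq.~\ref{quasi} for the predictor $(I+VS^{-1})M$ and the matrix $W=V+VS^{-1}V$ gives $I(X;Z)\geq\frac12\log\{\det(S+V)/\det V\}$. We also note that the integral in Theorem \ref{thm:vector} is evaluated exactly, for a family with linear diagonal and constant off-diagonal entries, by an identity from the theory of reinforced processes \cite{STZ,LW}.

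\section{Variance functions that are not concave}

We first show that concavity is the right hypothesis.

\begin{theorem}
\label{thm:nec}
(i) Let $W$ be continuous and positive definite on $\mathcal M$. If Eq.~\ref{quasi} holds with covariance $\epsilon W$ for all $\epsilon>0$ and all pairs $(M,Z)$, then $\sum_{i,j}\partial_i\partial_jW_{ij}\leq0$ in the sense of distributions. For $d=1$, concavity is therefore necessary and sufficient.

(ii) Let $\gamma\geq0$. The first inequality of Eq.~\ref{main} holds for all $\epsilon>0$, all inputs $M>0$ and all channels with $\E[Z|M]=M$ and $\V[Z|M]=v(M)=\epsilon M^\gamma$ if and only if $\gamma\leq1$. For $\gamma>1$ it fails even with Gaussian noise.
\end{theorem}

\begin{proof}
Given in the Appendix.
\end{proof}

Part (i) also shows that concavity in the matrix order is not enough for vectors. On the unit disc, $W(m)=I-m^\perp(m^\perp)^{\T}$ is matrix concave but has $\sum_{i,j}\partial_i\partial_jW_{ij}=2$. We do not know whether Eq.~\ref{det} holds for every affine $W$ when $d\geq3$.

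The most familiar convex variance is $v_0+v_1m+\kappa m^2$, whose quadratic term describes extrinsic noise in gene expression \cite{Tan} or gain fluctuations in neurons \cite{GMS}. The next result determines the cost of such curvature. It applies, for some $\kappa$, to every positive variance function that is twice continuously differentiable on $[a,b]$.

\begin{theorem}
\label{thm:kappa}
Let $v$ be continuous on $[a,b]$ and positive on $(a,b)$. Suppose that $v(m)-\kappa m^2$ is concave, where $\kappa>0$, and that $\sqrt{2\pi e}\leq L<\infty$. Then
\begin{align}
C_*(v)&\geq(1-\kappa)\log\frac{L}{\sqrt{2\pi e}}-\log(1+6\kappa),\label{k1}\\
C_*(v)&\geq\frac{1}{1+\kappa}\log\frac{L-\pi}{\sqrt{2\pi e}}-\log\left(1+\frac{6\kappa}{1+\kappa}\right).\label{k2}
\end{align}
For $L\geq2\pi$ and a constant $c_\kappa$ depending only on $\kappa$,
\begin{equation}
C_*(v)\geq\frac{\log L+\frac12\log\log L}{1+\kappa}-c_\kappa.
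\label{k3}
\end{equation}
If $v(m)=v_0+v_1m+\kappa m^2$ on $[1,b]$, with $v_0,v_1\geq0$ fixed, then the two sides of Eq.~\ref{k3} differ by $O(1)$ as $b\to\infty$.
\end{theorem}

When a smooth positive variance function is scaled by a small factor $\epsilon$, the loss in Eq.~\ref{k1} is only $O(\epsilon\log(1/\epsilon))$. At a fixed coefficient of variation $\sqrt\kappa$, however, a fraction $\kappa/(1+\kappa)$ of the predicted capacity can be missing. The extremal mechanism fails to respond on about that fraction of trials and is very precise on the others.

\begin{proof}
\emph{A family of bounds.} Suppose $M$ has density $1/(L\sqrt v)$ and $\E\{(Z-M)^2/v(M)\}\leq1$. We claim that, for every $\theta>0$,
\begin{equation}
I(M;Z)\geq\log L-\theta-\log\left\{\sqrt{\pi/\theta}\,(1+2\kappa/\theta)+Le^{-\theta/\kappa}\right\}.
\label{theta}
\end{equation}
Put $\beta=\theta/\kappa$ and write $e^{-\theta u^2}\leq e^{-\beta}+(e^{-\theta u^2}-e^{-\beta})_+$, with $u=(m-z)/\sqrt{v(m)}$. By Eq.~\ref{layer}, the integral of the second term with respect to length is at most
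\[
\int_{\kappa u^2<1}\frac{e^{-\theta u^2}-e^{-\beta}}{1-\kappa u^2}\,du
\leq\int_{\R}\int_0^1\beta e^{-\beta s-(1-s)\theta u^2}ds\,du
=\sqrt{\frac\pi\theta}\int_0^1\frac{\beta e^{-\beta s}}{\sqrt{1-s}}\,ds.
\]
We have $(1-s)^{-1/2}\leq1+s/2+s^2(1-s)^{-1/2}$ and $\beta s^2e^{-\beta s}\leq4/(e^2\beta)$, so the last integral is at most $1+2/\beta$. Thus the expression in braces in Eq.~\ref{theta} bounds the integral of $e^{-\theta u^2}$ with respect to length, for every $z$. Eq.~\ref{var} proves the claim.

Choose $\theta=\frac12+\kappa\log(L/\sqrt{2\pi e})$. Since $e^{-1/(2\kappa)}\leq2\kappa/e$, the expression in braces is at most $\sqrt{2\pi}(1+6\kappa)$. This gives Eq.~\ref{k1}.

\emph{Reducing the curvature.} So far we have not used that $Z$ has mean $m$. Because it does, the least mean square error with which the output can be aimed at a target $y\in[a,b]$ is at most
\[
w(y)=\min_{m\in[a,b]}\{v(m)+(y-m)^2\}\leq v(y).
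\]
Let $y_a$ be the largest $y$ for which $a$ is a minimiser, or $y_a=a$ if there is none. On $[a,y_a]$ we have $v(m)\geq(y_a-a)^2-(y_a-m)^2$, so this interval has length at most $\pi/2$. Define $y_b$ symmetrically. Since $L>\pi$, we have $y_a<y_b$. The interval $(y_a,y_b)$ has length at least $L-\pi$ with respect to $v$, and hence with respect to $w$.

For $y$ in this interval, any minimiser $m(y)$ is interior, and so $w(y)>0$. At the target $y+\delta$, try the input $m(y)+\delta/(1+\kappa)$. Concavity of $v-\kappa m^2$ gives, for some number $D_y$ and all small $\delta$,
\[
w(y+\delta)\leq w(y)+D_y\delta+\tilde\kappa\delta^2,\qquad\tilde\kappa=\kappa/(1+\kappa).
\]
The continuous function $w(y)-\tilde\kappa y^2$ therefore has a local upper supporting line at every point, and is concave.

Draw a target $Y$ uniformly with respect to $w$-length from a subinterval of $w$-length $\tilde L=L-\pi$, and send the smallest minimiser $m(Y)$. Then $\E\{(Z-Y)^2/w(Y)\}\leq1$, and the capacity is at least $I(Y;Z)$. Hence Eq.~\ref{theta} bounds $C_*(v)$ with $(\tilde\kappa,\tilde L)$ in place of $(\kappa,L)$. The previous choice of $\theta$ gives Eq.~\ref{k2}, which is trivial if $\tilde L<\sqrt{2\pi e}$. The choice $\theta=\tilde\kappa(\log\tilde L+\frac12\log\log\tilde L)$ makes the expression in braces $O_\kappa((\log\tilde L)^{-1/2})$ and gives Eq.~\ref{k3}.

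\emph{Sharpness.} In the quadratic case, $L=\kappa^{-1/2}\log b+O(1)$. Let $\delta=(\log L)^{-1/2}$. Round $m$ at random, without bias, to one of its two neighbours in the grid $\{(1+\delta)^j:j\geq0\}$. The result $R$ has variance at most $\delta^2m^2/4$ and ranges over $O(L/\delta)$ values. For large $b$, the number $p=(1+\delta^2/4)/(1+\kappa)$ is less than one. Independently of $R$, output $R/p$ with probability $p$ and zero otherwise. This output has mean $m$ and variance at most $\kappa m^2$. It is an erased version of $R$, so the capacity is at most $p\log(L/\delta)+O(1)$, which matches Eq.~\ref{k3}.
\end{proof}

\section{Applications}

\subsection{Reaction networks and counting channels}

Consider a first-order reaction network, in which molecules independently decay, convert or catalyse the production of others, possibly in bursts. Let species $k$ be supplied by a Poisson stream of rate $X_k$, and let $Z$ be the copy numbers at a fixed time. The conditional mean and covariance are affine in $X$. Suppose that the covariance is non-singular and that no species gives rise to one with a smaller index. The map from $X$ to $M$ is then triangular and invertible, and the covariance is ordered. Eq.~\ref{det} is therefore a rigorous bound at all copy numbers, without a system-size expansion.

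For the Poisson channel with peak intensity $A$ and dark current $\lambda$, Remark \ref{rem:atom} gives
\[
C\geq\log\frac{2\sqrt{A+\lambda}-2\sqrt\lambda+\sqrt{\pi/2}}{\sqrt{2\pi e}}.
\]
For the multinomial channel with $n$ trials and $d+1$ categories, Eq.~\ref{det} with a Dirichlet$(\frac12,\dots,\frac12)$ input gives
\[
C\geq\frac d2\log\frac{n}{2\pi e}+\log\frac{\pi^{(d+1)/2}}{\Gamma((d+1)/2)}
\]
for every $n$ and $d$. The right-hand side is the asymptotic minimax redundancy of memoryless sources \cite{XB}. Both bounds persist for any channel with the same two moments.

\subsection{A receiver that needs only two moments}

Let $v$ be concave, and draw codewords of length $n$ independently with letters from the density $1/(L\sqrt v)$. Decode by minimising the Pearson statistic $\sum_i(z_i-m_i)^2/v(m_i)$. By Eq.~\ref{sub} and Markov's inequality, whatever the received sequence, an independent codeword has statistic at most $n(1+\delta)$ with probability at most $(\sqrt{2\pi e}/L)^ne^{n\delta/2}$. This one receiver therefore achieves every rate below $\log(L/\sqrt{2\pi e})$ on every memoryless channel with the given moments. For constant variance, the robustness of nearest neighbour decoding is due to Lapidoth \cite{Lap}.

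\subsection{Lower bound estimation}

Suppose the input distribution is known. Fit a mean $\hat m$, and a variance $\hat v$ that is concave in the mean, to one part of the data, and put $M=\hat m(X)$. Add $h(M)$ to the average Gaussian log-likelihood of the remaining data. Conditional on the fit, this is an unbiased estimate of the lower bound in Eq.~\ref{quasi}, whenever that bound is finite. A misspecified fit can weaken the bound but cannot invalidate it.

\section{Appendix}

\subsection{Additional proofs}

\begin{proof}
(Theorem \ref{thm:cap}, upper bound). Put $\sigma=\sqrt v$, and let $s(m)$ be the length from $m$ to the nearer end of $[a,b]$. We specify the output law $P_m$ in two regions.

\emph{Near the ends.} Let $[p,q]$ have length at most one. Then $q-p\leq\max_{[p,q]}\sigma$, and concavity gives
\[
v(m)\geq(q-p)\min(m-p,q-m)\geq(m-p)(q-m),\qquad m\in[p,q].
\]
Unbiased random rounding of $m$ to $\{p,q\}$ therefore has variance at most $v(m)$. We use it when $s(m)\leq1$, which requires at most four output points.

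\emph{In the interior.} Concavity gives $v(x)\geq v(m)(x-a)/(m-a)$ on $[a,m]$, and similarly on $[m,b]$. Hence $\min(m-a,b-m)\geq\sigma(m)s(m)/2$. When $s(m)>1$, let $Z=m+\sigma(m)G_t$, where $t=s(m)/4$ and $G_t$ is $G$ conditioned on $|G|\leq t$. Then $Z$ has mean $m$ and variance at most $v(m)$, and it lies at most halfway from $m$ to either end. So $v\geq v(m)/2$ between $m$ and $Z$, and $s(Z)\leq s(m)+\sqrt2\,t\leq2s(m)$.

The entropy deficit $\Delta(t)=h(G)-h(G_t)$ is non-increasing, and is $O(e^{-t^2/4})$ for $t\geq1/4$. On $(a,b)$, define
\[
r(z)=\frac{\exp\Delta(\max\{s(z)/8,1/4\})}{\sqrt{2\pi e\,v(z)}}.
\]
Changing variable to length shows that $\int r\leq L/\sqrt{2\pi e}+c'$, with $c'$ universal. The exponent in $r(Z)$ is at least $\Delta(t)$, and $\log v$ is concave. Jensen's inequality therefore gives
\[
\E\log r(Z)\geq\Delta(t)-\tfrac12\log\{2\pi e\,v(m)\}=-h(P_m).
\]

Let $\nu$ be the measure $r(z)\,dz$ plus a unit mass at each rounding point, and let $N$ be its total mass. In both regions, the Kullback--Leibler divergence of $P_m$ from $\nu/N$ is at most $\log N$. The capacity is then at most $\log N$, and $N\leq L/\sqrt{2\pi e}+c'+4$.
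\end{proof}

\begin{proof}
(Theorem \ref{thm:nec}). (i) Let $f\geq0$ be smooth and supported in the interior of a compact set $K\subset\mathcal M$. Take $Z=z$ constant, and give $M$ a density proportional to $\phi_{\epsilon W(m)}(z-m)$ on $K$. Eq.~\ref{quasi} becomes $\int_K\phi_{\epsilon W(m)}(z-m)\,dm\leq1$. Multiplying by $f(z)$ and integrating,
\[
\int_K\E f\big(m+\sqrt\epsilon\,W(m)^{1/2}G\big)\,dm\leq\int f.
\]
Taylor expansion as $\epsilon\to0$ gives $\int\sum_{i,j}W_{ij}\,\partial_i\partial_jf\leq0$, as required.

(ii) For $\gamma\leq1$, apply Theorem \ref{thm:scalar}. For $\gamma>1$, write $w(m)=m^\gamma$. Let $M$ have density $p=f^4$, with $f$ smooth and compactly supported in $(0,\infty)$, and let $Z=M+\sqrt{\epsilon w(M)}\,G$. Since $h(Z|M)=\frac12\E\log\{2\pi e\,\epsilon w(M)\}$, it suffices to arrange that $h(Z)<h(M)$.

The density of $Z$ is $p_\epsilon(z)=\int F(z+\sqrt\epsilon\,y,y)\,dy$, where $F(m,y)=p(m)\phi_{w(m)}(y)$. The function $F$ is smooth, compactly supported in $m$ and even in $y$, and its derivatives in $m$ have Gaussian decay in $y$. Taylor expansion gives
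\[
p_\epsilon=p+\tfrac\epsilon2(wp)''+O\big(\epsilon^2e^{-|z|}\big).
\]
Let $\omega$ be the Cauchy density, and bound $h(Z)$ by its cross-entropy with $(p+\epsilon^2\omega)/(1+\epsilon^2)$. This yields
\[
h(Z)\leq h(M)-\frac\epsilon2\int(wp)''\log(p+\epsilon^2\omega)+O\big(\epsilon^2\log(1/\epsilon)\big).
\]
Because $|(wp)''|$ is bounded by a multiple of $f^2$, dominated convergence applies to the integral. Integrating by parts, with $g=f^2$,
\[
h(Z)-h(M)\leq\frac\epsilon2\left\{4\int w\,(g')^2-\int w''g^2\right\}+o(\epsilon).
\]
Take $g(m)$ proportional to $m^{(1-\gamma)/2}\chi(T^{-1}\log m)^2$, for a fixed smooth bump function $\chi$. As $T\to\infty$, the ratio of the first term in braces to the second tends to $(\gamma-1)^2/\{\gamma(\gamma-1)\}<1$. Fixing a large $T$ and then taking $\epsilon$ small gives $h(Z)<h(M)$.
\end{proof}

\end{document}
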